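# An Effective Gap for the Accuracy of Modules of Learning Automata

Claude

*Autonomous unpublished manuscript*

***Abstract*— The probability of wrong convergence is studied for the parallel $L_{R-I}$ algorithm in stationary environments with payoffs in $[0,1]$ and a unique best action. An effective gap $\gamma$ is defined from all the mean payoffs and the initial action probabilities. For $n$ automata with learning parameter $\lambda\le1$, the probability is shown to be at most $2\exp(-\gamma n/5\lambda)$. Under a regularity condition on the payoffs and the starting point, a lower bound with an exponent of the same order is proved. When the weighted harmonic mean of the relative gaps is small enough, $1/5$ can be replaced by $2-\varepsilon$, with a larger prefactor. In that regime the constant 2 is exact for every regular problem with binary payoffs. No constant depends on the number of actions, the module size or the learning parameter.**

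## I. Introduction

A learning automaton (LA) looks for the best of $r$ actions by sampling from a probability vector, which it revises in the light of random payoffs. The linear reward–inaction ($L_{R-I}$) algorithm can be absorbed at an inferior action. A small learning parameter makes this unlikely, but it also makes learning slow.

Thathachar and Arvind [1] eased this conflict by letting a module of $n$ LA share one probability vector. Let $h=\lambda/n$ be the normalized learning parameter, $\pi_l$ the initial probability of the best action, and $\theta>0$ the difference between the two largest mean payoffs. Their main result [1, Theorem 1 and (12)] establishes ε-optimality through the following bound on the probability $\mathcal E$ of wrong convergence:

$$\mathcal E\le e^{-x_0\pi_l/h},\qquad x_0=\big((1+\theta)^2+4\theta\big)^{1/2}-(1+\theta)\le2\theta. \tag{1}$$

This appears to be the best bound available for modules. It treats every inferior action as though it were second best, and it comes with no converse.

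The method behind (1) is that of subregular functions, used by Norman [2] for two actions and by Lakshmivarahan and Thathachar [3] for several. The functions are exponentials of a single action probability. For one LA with two actions, Lamberton, Pagès and Tarrès [4] give an exponential lower bound and an $O(h)$ upper bound on $\mathcal E$. The corresponding question in population genetics concerns the loss of the fittest type. Bounds for Moran processes with several types are obtained in [5], [6] by comparison with two types. For the limiting diffusion, Kimura [7] solved the case of two types, and a recursive series for any number of types has recently been given in [8].

This paper replaces $x_0\pi_l$ by an *effective gap* $\gamma$ that takes account of each action. Three results are proved, each for all $r\ge2$, $n\ge1$ and $\lambda\in(0,1]$.

- With payoffs in $[0,1]$ and $\theta>0$, $\mathcal E\le2e^{-\gamma/(5h)}$ (Theorem 1). The exponent can exceed that of (1) by a factor of order $r$.
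- For problems that are $\kappa$-regular in the sense of Section II, $\mathcal E\ge e^{-C_\kappa(1+\gamma/h)}$ (Theorem 2).
- If $\gamma/\pi_l$ is small enough, $\mathcal E\le Ce^{-(2-\varepsilon)\gamma/h}$. If the problem is also regular and the payoffs are binary, $\mathcal E\ge C^{-1}e^{-(2+\varepsilon)\gamma/h}$ (Theorem 3).

The lower bounds hold for each individual problem satisfying the hypotheses. All the bounds concern the discrete algorithm itself, with no differential equation or diffusion approximation.

Section II defines the effective gap. Section III determines the order of the exponent, and Section IV its leading constant. Module sizes and examples are the subject of Section V.

## II. The Algorithm and Its Effective Gap

The actions are numbered $1,\dots,r$. At instant $k$, member $j$ of the module draws an action $\alpha^j$ from $p=p(k)$ and receives a payoff $\beta^j\in[0,1]$ whose law depends only on that action. Given the past, the $n$ pairs $(\alpha^j,\beta^j)$ are independent. With $e_i$ the $i$th unit vector, the algorithm of [1] is

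$$p^+=p+h\sum_{j=1}^n\beta^j(e_{\alpha^j}-p),\qquad h=\lambda/n,\quad\lambda\in(0,1]. \tag{2}$$

A superscript $+$ denotes the value at $k+1$. One-step expectations are conditional on the history up to $k$.

Let $d_i$ be the mean payoff of action $i$. Let $l$ be the unique best action and $m$ a second best one, so that $\theta=d_l-d_m$. Define

$$g_i\triangleq1-d_i/d_l,\qquad g\triangleq g_m,\qquad\bar g\triangleq\sum_ip_ig_i,\qquad\Lambda\triangleq\lambda d_l\le1 .$$

The starting point $\pi=p(0)$ has positive components. From any state, $p_l(k)$ is a submartingale that tends to 0 or 1 w.p. 1 [1, Proposition 1]. Put

$$\mathcal E(p)\triangleq\Pr\{p_l(k)\to0\mid p(0)=p\},\qquad\mathcal E\triangleq\mathcal E(\pi).$$

*Definition 1:* The effective gap $\gamma$ is the unique solution in $(0,g)$ of

$$\frac{\pi_l}{\gamma}=\sum_{i\ne l}\frac{\pi_i}{g_i-\gamma}. \tag{3}$$

Equation (3) is classical in other settings. It is a secular equation [9], and its roots are the elliptic coordinates of the point $(\sqrt{\pi_i})$ on the sphere [10]. For uniform $\pi$, the number $d_l(1-\gamma)$ is the largest critical point of $\prod_i(z-d_i)$. If all inferior actions have the same mean, then $\gamma=\pi_lg$.

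*Definition 2:* For $\kappa\in(0,1]$, the problem is *$\kappa$-regular* if

- (R1) $d_i\ge\kappa d_l$ for all $i$;
- (R2) $E[\beta\mid\alpha=l,\ \beta>0]\ge\kappa$;
- (R3) $\pi_m\ge\kappa\pi_l$.

Binary payoffs, meaning $\beta\in\{0,1\}$, always satisfy (R2). With a uniform start, any environment whose means are all at least $\kappa$ is $\kappa$-regular.

*Proposition 1:* Let $H\triangleq\dfrac1g+\displaystyle\sum_{i\ne l}\frac{\pi_i}{\pi_lg_i}$. Then

$$H-1/g\le1/\gamma\le H,\qquad\pi_lg\le1/H\le\gamma\le2/H .$$

*Proof:* Inserting $g_i(1-\gamma/g)\le g_i-\gamma\le g_i$ in (3) gives the first pair of inequalities. The others follow from $\gamma<g\le g_i$, $i\ne l$. □

Thus $\gamma/\pi_l$ is within a factor of two of $1/(\pi_lH)$. The latter is the $\pi$-weighted harmonic mean of the relative gaps, with the best action assigned the gap $g$.

For $u\in\Re^r$, let $\mathrm{Var}_p(u)\triangleq\sum_ip_i(u_i-u\cdot p)^2$. Let $\psi(\rho)\triangleq(e^\rho-1-\rho)/\rho^2$, which is increasing.

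*Proposition 2:* Let $u$ be known at instant $k$, with $|u_i-u_j|\le\rho$ for all $i,j$. Then

$$E[u\cdot p^+]=(1+\Lambda\bar g)\,u\cdot p-\Lambda\sum_ip_ig_iu_i, \tag{4}$$

$$\ln E\exp\Big(\frac{u\cdot p^+-E[u\cdot p^+]}h\Big)\le\psi(\rho)\frac\Lambda h\mathrm{Var}_p(u). \tag{5}$$

*Proof:* The quantity $u\cdot(p^+-p)/h$ is a sum of $n$ independent copies of $\xi=\beta(u_\alpha-u\cdot p)$. Substituting $d_i=d_l(1-g_i)$ in $E\xi$ gives (4). Since $\beta^2\le\beta$, we have $E\xi^2\le d_l\mathrm{Var}_p(u)$. Now (5) follows from $e^\xi\le1+\xi+\psi(\rho)\xi^2$ and $\ln(1+x)\le x$. □

Ville's inequality will be used repeatedly: a nonnegative supermartingale $U$ ever reaches the level $x$ with probability at most $U(0)/x$.

## III. Order of the Exponent

### A. Sufficiency

The idea is to measure $p_l$ against a sum of the action probabilities weighted by inverse gaps. This sum is replaced by a predictable substitute, so that the ratio stays linear in the payoffs and (5) applies for any $n$.

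Let $w_l=1/g$ and $w_i=1/g_i$ for $i\ne l$. Put $S\triangleq w\cdot p$, so that $S(0)=\pi_lH\ge1$. Define

$$B(0)=4S(0),\qquad B^+=(1+\Lambda\bar g)B-\Lambda(1-p_l).$$

*Lemma 1:* Let $\tau$ be the first instant with $S>B/2$. Before $\tau$, $B^+\ge(1+\Lambda\bar g/2)B$. For each of $X=p_l$ and $X=g(B-S)$, the process $\exp(-8X/(5hB))$ stopped at $\tau$ is a supermartingale.

*Proof:* By $\bar g\ge g(1-p_l)$ and the Cauchy–Schwarz inequality,

$$\bar gS\ge p_l(1-p_l)+(1-p_l)^2=1-p_l.$$

Since $B\ge2S$ before $\tau$, the first claim follows. In particular $B^+\ge B\ge4$.

By (4), both choices of $X$ satisfy $EX^+=(1+\Lambda\bar g)X$. Hence

$$E\Big[\frac{X^+}{B^+}\Big]-\frac XB=\frac{\Lambda X(1-p_l)}{BB^+}.$$

Up to a predictable term, $X^+$ equals $u\cdot p^+$ with $u=e_l$ or $u=-gw$. In both cases the entries of $u$ differ by at most 1, and $\mathrm{Var}_p(u)\le X(1-p_l)$. In the second case this holds because $gw_i\in[0,1]$ gives $\mathrm{Var}_p(gw)\le gS(1-gS)$, while $p_l\le gS\le X$.

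Apply (5) to $-8u/(5B^+)$, with $\rho=2/5$. The logarithm of the expected one-step ratio of the process is at most

$$\frac{8\Lambda X(1-p_l)}{5hB^+}\Big(-\frac1B+\frac{8\psi(2/5)}{5B^+}\Big).$$

This is nonpositive, since $\psi(2/5)<0.58$. □

*Theorem 1:* In every stationary environment with $\theta>0$,

$$\mathcal E\le\min\Big\{2e^{-2/(5hH)},\ (1+2g)^{-\pi_l/h}\Big\}\le2e^{-\gamma/(5h)}. \tag{6}$$

Further, with probability at least $1-2e^{-\gamma/(10h)}$,

$$\sum_{k\ge0}\sum_ip_i(k)(d_l-d_i)\le\frac5{2nh}\ln\frac2{\pi_l}. \tag{7}$$

*Proof:* The ratio $g(B-S)/B$ starts at $3g/4$ and is below $g/2$ at $\tau$. By Lemma 1 and Ville's inequality,

$$\Pr\{\tau<\infty\}\le e^{-2g/(5h)}\le e^{-2/(5hH)}.$$

The ratio $p_l/B$ starts at $1/(4H)$. For $a\in(0,1)$, it falls to $a/(4H)$ by time $\tau$ with probability at most $e^{-2(1-a)/(5hH)}$. Outside these two events, for all $k$,

$$1\ge p_l(k)\ge a\pi_l\frac{B(k)}{B(0)}\ge a\pi_l\prod_{j<k}\Big(1+\frac{\Lambda\bar g(j)}2\Big).$$

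Then $p_l(k)$ does not tend to 0. Letting $a\to0$ gives the first term of the minimum, and Proposition 1 gives the last bound in (6). Taking $a=1/2$ and using $\ln(1+x/2)\ge2x/5$ on $[0,1]$ gives (7).

The second term comes from the usual argument of [1]–[3]. For $x=\ln(1+2g)$, comparison of power series gives $x\psi(x)\le(e^x-1)/2=g$. By (4) and (5), $e^{-xp_l/h}$ is then a supermartingale, and the bound follows from Fatou's lemma. □

*Remark 1:* The number $x_0$ solves $x(2+x)/(2-x)=2\theta$, so $e^{x_0}-1\le x_0e^{x_0}\le2\theta\le2g$. Hence the minimum in (6) is never larger than (1). For a fixed $h$, the total loss bound (7) is inversely proportional to the module size, up to the limit $n\le1/h$.

### B. Necessity

The lower bound uses a change of measure, as is customary for bandit problems [11]. Here the rewards to the best action are thinned at a rate that depends on the current state.

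*Lemma 2:* Assume (R1) and (R2). Let $p$ be any probability vector, and let $t\in(0,g]$ satisfy $\sum_{i\ne l}p_it/g_i\ge\kappa p_l$. Then

$$\mathcal E(p)\ge e^{-C(1+t/h)},$$

where $C$ depends only on $\kappa$.

*Proof:* In this proof, $c$ and $C$ denote positive constants depending only on $\kappa$. Set

$$a=\max(t,h),\qquad\omega_l=1,\qquad\omega_i=\min(1,a/g_i)\quad(i\ne l),$$

and let $W=\omega\cdot p$ and $\phi=p_l/W$. Then $a\le\omega_i\le1$, $p_l\le\phi\le1$, and $\phi(0)\le1/(1+\kappa)$. Let $\tau$ be the first instant with $\phi\ge1/(1+\kappa/2)$. Before $\tau$, $1-p_l\ge1-\phi\ge\kappa/3$.

*1) The new measure:* Let $\mu=\min(1,Ka/W)$, where $K\ge6/\kappa$ is chosen below. Let $f=p_l\Pr\{\beta>0\mid\alpha=l\}$. Under $Q$, at each instant before $\tau$, the $n$ pairs are independent, each with density

$$\frac{1-\mu I\{\alpha=l,\ \beta>0\}}{1-\mu f}$$

relative to its original law. From $\tau$ on, the law is unchanged.

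We have $1-\mu f\ge\kappa/3$, and $f\le p_ld_l/\kappa$ by (R2). Relative entropy is at most the variance of the density. The relative entropy of one instant is therefore at most

$$\frac{n\mu^2f}{(1-\mu f)^2}\le\frac{C\Lambda p_l\mu^2}h. \tag{8}$$

*2) Leaving out one member:* Let $\hat W$ be the value of $W^+$ with $\beta^1$ replaced by 0:

$$\hat W=(1-(n-1)h)W+h\sum_{j\ge2}\big[(1-\beta^j)W+\beta^j\omega_{\alpha^j}\big].$$

It is independent of the first pair, and $\hat W\ge a\ge h$. Each bracket lies in $[0,1]$. Its $Q$-mean is at most $CW$ and, by (R1), at least

$$\sum_{i\ne l}p_i\big[(1-d_l)W+\kappa d_l\omega_i\big]\ge\kappa(1-\phi)W .$$

So $cW\le E_Q\hat W\le CW$. The Chernoff bound gives $Q\{\hat W\le\frac12E_Q\hat W\}\le\exp(-E_Q\hat W/(8h))$. Using this and Jensen's inequality,

$$E_Q\frac1{\hat W}\ge E_Q\frac1{\hat W+h}\ge\frac cW,\qquad E_Q\frac1{\hat W^2}\le\frac C{W^2}+\frac{e^{-cW/h}}{h^2}\le\frac{C'}{W^2}. \tag{9}$$

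These constants do not depend on $K$.

*3) Drift of $\phi$:* From (2),

$$\phi^+-\phi=\frac h{W^+}\sum_j\beta^j\big(I\{\alpha^j=l\}-\phi\,\omega_{\alpha^j}\big).$$

Now $W^+\ge\hat W$ when $\alpha^1=l$, and $W^+\le\hat W+h$ always. Also $\phi\sum_{i\ne l}p_i\omega_i=p_l(1-\phi)$. By symmetry among the members,

$$E_Q[\phi^+-\phi]\le\frac{\Lambda p_l(1-\phi)}{1-\mu f}\Big[(1-\mu)E_Q\frac1{\hat W}-\varrho\,E_Q\frac1{\hat W+h}\Big],$$

where $\varrho$ is the average of $1-g_i$ over $i\ne l$ with weights $p_i\omega_i$. By (R1), $\varrho\ge\kappa$. Since $\omega_ig_i\le a$, also $1-\varrho\le3a/(\kappa W)$.

If $\mu=1$, the bracket is at most $-c/W$ by (9). If $\mu<1$, then $1-\varrho\le\mu/2$ and $h/W\le\mu/K$, so the bracket is at most

$$-\frac\mu2E_Q\frac1{\hat W}+hE_Q\frac1{\hat W^2}\le-\frac\mu W\Big(\frac c2-\frac{C'}K\Big).$$

Fix $K$ large in terms of $\kappa$. In both cases, with a new $c$,

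$$E_Q[\phi^+-\phi]\le-\frac{c\Lambda p_l\mu}W\le-\frac{c\Lambda p_l\mu^2}{Ka}. \tag{10}$$

*4) Return to the original measure:* By (10), $\phi$ stopped at $\tau$ is a $Q$-supermartingale. Hence $Q\{\tau>k\}\ge\kappa/4$ for all $k$. Its total expected decrease is at most 1. Comparing (8) with (10), the chain rule bounds the relative entropy of the first $k$ instants by $Ca/h$. The data processing inequality now gives

$$Q\{\tau>k\}\,\ln\frac1{\Pr\{\tau>k\}}\le\frac{Ca}h+\ln2 .$$

Let $k\to\infty$ and note that $a/h\le1+t/h$. On $\{\tau=\infty\}$, $p_l(k)$ stays away from 1, so it tends to 0 w.p. 1. □

*Theorem 2:* There is a constant $C_\kappa$, depending only on $\kappa$, such that every $\kappa$-regular problem satisfies

$$\mathcal E\ge e^{-C_\kappa(1+\gamma/h)}.$$

*Proof:* Keeping only the term $i=m$ in (3) and using (R3),

$$\gamma\le g/(1+\kappa). \tag{11}$$

Hence $g_i-\gamma\ge\kappa g_i/2$ for $i\ne l$, and (3) gives $\sum_{i\ne l}\pi_i\gamma/g_i\ge\kappa\pi_l/2$. Apply Lemma 2 with $t=\gamma$ and with $\kappa/2$ in place of $\kappa$. □

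*Remark 2:* None of the three conditions can simply be deleted. If the inferior actions never pay, then $\mathcal E=0$. Multiplying all payoffs by a small constant acts as a reduction of $h$ and leaves $\gamma$ unchanged. Finally, for $r=2$, $\mathcal E\le\pi_m$ by the submartingale property.

## IV. The Leading Constant

The effective gap is now regarded as a function of the current state. When the gaps are small, its variance per step is at most about $h$ times its drift, with near equality for binary payoffs. This is the source of the constant 2.

### A. A Smoothed Effective Gap

The root of (3) is badly behaved when the probability of action $m$ is tiny. To avoid this, a fictitious mass $\nu p_l$ is added to that action, where $\nu\in(0,1/4]$ is fixed. For $t\in(0,g)$ let

$$v_i(t)=\frac1{g_i-t}\quad(i\ne l),\qquad v_l(t)=-\frac1t+\frac\nu{g-t},\qquad x(t)=\frac{\nu t}{g-t}.$$

For $p_l>0$, let $\zeta(p)$ be the unique zero in $(0,g)$ of the increasing function $v(t)\cdot p$. Equivalently, $t=\zeta(p)$ solves

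$$x(t)p_l+\sum_{i\ne l}\frac{p_it}{g_i-t}=p_l. \tag{12}$$

Put $\zeta(p)=0$ if $p_l=0$. With $\dot v=dv/dt$, and all functions evaluated at $t=\zeta(p)$, define

$$b\triangleq\sum_ip_ig_iv_i,\qquad V\triangleq\sum_ip_iv_i^2,\qquad D\triangleq\sum_ip_i\dot v_i .$$

*Proposition 3:* Let $p_l>0$ and $t=\zeta(p)$. Then

- a) $x\le1$, $\ g-t\ge\nu t$, $\ |v_i|\le1/(\nu t)$, $\ 0<\dot v_i\le1/(\nu t)^2$, and $D\ge p_l/t^2$;
- b) $b=1-p_lx$, and $(1-x)^2/(1+x^2/\nu)\le V/D\le b$;
- c) $t(1-p_l)\le p_l$, and $t/p_l\le4\max(g,\bar g)$.

Also, $(1-\sqrt\nu)\gamma\le\zeta(\pi)\le\gamma$.

*Proof:* Equation (12) gives $x\le1$. The rest of a) follows from $v_l=-(1-x)/t$, $\dot v_l=(1+x^2/\nu)/t^2$, and $\dot v_i=v_i^2$ for $i\ne l$.

For $i\ne l$ we have $g_iv_i=1+tv_i$. Together with $\sum_{i\ne l}p_iv_i=p_l(1-x)/t$, this gives $b$. Let $T=\sum_{i\ne l}p_iv_i^2$. Then

$$V=\frac{p_l(1-x)^2}{t^2}+T,\qquad D=\frac{p_l(1+x^2/\nu)}{t^2}+T,$$

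which gives the lower bound on $V/D$. Since $v_i\le x/(\nu t)$, we have $T\le p_lx(1-x)/(\nu t^2)$. Hence

$$(1-x)D-V=\frac{p_l(1-x)(x+x^2/\nu)}{t^2}-xT\ge0,$$

and $1-x\le b$ completes b).

By (12), $p_l/t\ge\sum_{i\ne l}p_i/g_i\ge1-p_l$. If $p_l\le1/2$, the sum is also at least $(1-p_l)^2/\bar g\ge1/(4\bar g)$. If $p_l>1/2$, then $t/p_l\le2g$. This proves c).

Finally take $p=\pi$. At $t=\gamma$ the left side of (12) exceeds $\pi_l$. At $t=(1-\sqrt\nu)\gamma$ the sum in (12) is at most $(1-\sqrt\nu)\pi_l$, and $x(t)\le\sqrt\nu$. □

### B. One Step of the Algorithm

Since $\lambda$ need not be small, one step can move $p$ across the simplex. The next lemma takes such steps into account.

*Lemma 3:* Given $\nu$, $A\ge2$ and $\varepsilon>0$, there are $\eta_1\in(0,1)$ and $N_1\ge1$, depending only on these, with the following property. Suppose that

$$0<p_l<1,\qquad\max(g,\bar g)\le\eta_1,\qquad t=\zeta(p)\ge N_1h .$$

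For $\bar t\in[2t,At]$ put

$$\Delta=\frac{t-\min(\zeta(p^+),\bar t)}h,\qquad s=\frac{\Lambda b}{hD}.$$

Then, for $0<c\le3$,

$$\frac1s\ln Ee^{c\Delta}\le-c+\frac{c^2V}{2bD}+\frac\varepsilon2 .$$

For binary payoffs the reverse inequality holds with $-\varepsilon/2$ in place of $\varepsilon/2$.

*Proof:* Here $C$, $C_1$ and the constants in $O(\cdot)$ depend only on $\nu$. Put $N=t/h$.

*1) Two linear statistics:* By Proposition 3,

$$\frac1{tD}\le4\eta_1,\qquad s\le4\eta_1N,\qquad\sum_ip_ig_iv_i^2\le\frac b{\nu t}\le C\eta_1bD. \tag{13}$$

Let $\bar D=E[\dot v(t)\cdot p^+]$. By (4) and (13), $\bar D=D(1+O(\eta_1))$. Define

$$y=\frac{v(t)\cdot p^+}{h\bar D},\qquad z=N\Big(\frac{\dot v(t)\cdot p^+}{\bar D}-1\Big).$$

The pair $(y,z)$ is a sum of $n$ independent copies of a pair $(y_1,z_1)$. Here $y_1=\beta v_\alpha/\bar D$, and $z_1$ is $t\beta(\dot v_\alpha-D)/\bar D$ minus its mean. Both are bounded in absolute value by $C/(tD)=O(\eta_1)$. Moreover,

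$$nEy_1=-s+O(\eta_1s),\qquad nEy_1^2\le\frac{sV}{bD}+O(\eta_1s),\qquad nEz_1^2\le Cs. \tag{14}$$

For binary payoffs the middle relation is an equality. Indeed, then $Ey_1^2=d_l(V-\sum_ip_ig_iv_i^2)/\bar D^2$, and (13) applies.

The last relation in (14) follows from $\mathrm{Var}_p(\dot v)\le CbD/t^2$, which is checked in two cases. If $p_l\le1/2$, then $b\ge1/2$ and the variance is at most $D\max_i\dot v_i$. If $p_l>1/2$, the variance is at most $\sum_ip_i(\dot v_i-\dot v_l)^2\le C(1-p_l)/t^4$, while $b\ge1-p_l$ and $D\ge1/(2t^2)$.

Let $\Phi(a_1,a_2)=\ln Ee^{a_1y+a_2z}$ and $Z=a_1y_1+a_2z_1$. Suppose $|a_1|,|a_2|\le M$, where $M\ge1$ and $M\eta_1$ is small. Taylor expansion of $n\ln Ee^Z$ gives

$$\Phi(a_1,a_2)=nEZ+\tfrac n2EZ^2+O(M^3\eta_1s). \tag{15}$$

By (14) and $V\le bD$, the polynomial in $(a_1,a_2)$ on the right has coefficients $O(s)$. Also,

$$\Phi(c,0)\le s\Big(-c+\frac{c^2V}{2bD}\Big)+O(\eta_1s), \tag{16}$$

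with equality for binary payoffs. It remains to compare $\Delta$ with $y$.

*2) Location of the new root:* Let $R=\max(|y|,|z|)$. All poles of $v$ are at distance at least $\nu t$ from $t$. Each $\dot v_i$ is a positive combination of inverse squared distances to these poles. Hence, for $|q|\le\nu N/2$, we have $\dot v_i(t-hq)=\dot v_i(t)(1+O(|q|/N))$. Integrating,

$$\frac{v(t-hq)\cdot p^+}{h\bar D}=y-q\Big(1+\frac zN\Big)\big(1+O(|q|/N)\big).$$

If $R\le\nu N/4$ and $|q|\le2R$, the right side is within $C_1R^2/N$ of $y-q$. We may take $C_1\ge4/\nu$.

Suppose $R\le N/C_1$. The two points $q=y\pm C_1R^2/N$ then lie in $[-2R,2R]$. The left side is nonpositive at one and nonnegative at the other. So $p_l^+>0$, and $\zeta(p^+)$ lies between the corresponding values of $t-hq$, both of which are below $\bar t$. Thus

$$|\Delta-y|\le C_1R^2/N\qquad\text{if }R\le N/C_1. \tag{17}$$

*3) A bound for all outcomes:* Let $a\in(0,1]$, to be chosen below. Put $\rho=a/(9C_1)$ and $K=(3A+2)/\rho+3$, and require $N_1\ge9C_1/a^2$. Define

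$$J=\cosh(aR)-1+e^{-N}\big(\cosh(KR)-1\big).$$

We claim that

$$3|\Delta-y|\le\ln(1+J). \tag{18}$$

If $R\le\rho N$, then (17) gives

$$3|\Delta-y|\le\tfrac13\min(aR,a^2R^2)\le\ln\cosh(aR).$$

If $R>\rho N$, then $|\Delta|\le AN$ gives $3|\Delta-y|\le(3A/\rho+3)R$. On the other hand,

$$\ln(1+J)\ge\ln\big(e^{-N}\cosh KR\big)\ge KR-2N\ge(K-2/\rho)R .$$

This proves (18).

*4) Averaging:* Let $E_c$ denote expectation with density $e^{cy-\Phi(c,0)}$. By (18),

$$E_c\frac1{1+J}\le e^{-\Phi(c,0)}Ee^{c\Delta}\le1+E_cJ .$$

By Jensen's inequality the left side is at least $1/(1+E_cJ)$. Therefore

$$\big|\ln Ee^{c\Delta}-\Phi(c,0)\big|\le\ln(1+E_cJ). \tag{19}$$

Take $M=K+3$, and take $\eta_1$ so small that (15) applies and $M^3\eta_1\le a$. For $q=a$ and $q=K$, use

$$\cosh(qR)-1\le(\cosh qy-1)+(\cosh qz-1)$$

and $E_ce^{a_1y+a_2z}=e^{\Phi(c+a_1,a_2)-\Phi(c,0)}$. Then (15) yields

$$E_cJ\le2(e^{Cas}-1)+2e^{-N}(e^{CK^2s}-1).$$

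Since $s\le4\eta_1N$, the last term is at most $2CK^2s\,e^{-N(1-4CK^2\eta_1)}$. This is at most $as$ when $\eta_1$ is small and $N_1$ is large. The right side of (19) is then $O(as)$.

Choose first $a$, in terms of $\nu$ and $\varepsilon$, and then $\eta_1$ and $N_1$. The lemma follows from (16) and (19). □

### C. The Initial Phase

Lemma 3 needs the arithmetic mean $\bar g$ to be small, whereas only the harmonic mean will be assumed small at the start. The next lemma shows that $\bar g$ becomes small before $\zeta$ changes appreciably. The normalization by a product of growth factors is borrowed from branching processes in varying environments (see, e.g., [12]).

*Lemma 4:* Given $\nu$ and $\varepsilon,\eta_1\in(0,1)$, let $\sigma$ be the first instant with $\bar g\le\eta_1/2$. There is $\eta\in(0,\eta_1/8]$, depending only on these three numbers, such that the following hold whenever $\gamma\le\eta\pi_l$.

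- a) With probability at least $1-4e^{-3\gamma/h}$, $\sigma$ is finite and
$$(1+\varepsilon)^{-1}\le\zeta(p(\sigma))/\zeta(\pi)\le1+\varepsilon .$$
- b) Given the history up to a finite $\sigma$, the probability that $\bar g$ later exceeds $\eta_1$ is at most $e^{-4\gamma/h}$.
- c) $g\le\eta_1$.

*Proof:* Put $q=\varepsilon\nu\eta_1/64$ and $\eta=q\varepsilon/48$. Part c) follows from $g\le\gamma/\pi_l$.

For b), apply Proposition 2 to $u=(g_i)$. The drift of $\bar g$ is $-\Lambda\mathrm{Var}_p(u)$, and $\psi(1)<1$. So $e^{\bar g/h}$ is a supermartingale; a diffusion counterpart of this fact appears in [8]. Ville's inequality gives the bound $e^{-\eta_1/(2h)}\le e^{-4\gamma/h}$.

For a), let $t=\zeta(\pi)$ and $G(k)=\prod_{j<k}(1+\Lambda\bar g(j))$. Since $1/G-1/G^+=\Lambda\bar g/G^+$,

$$\sum_{k<\sigma}\frac\Lambda{G(k+1)}\le\frac2{\eta_1}. \tag{20}$$

Let $u$ be either $e_l$ or $e_l+tv(t)$. Then $u\cdot p$ is the right or the left side of (12), respectively. In both cases

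$$u\cdot\pi=\pi_l,\qquad0\le u_i\le1/\nu,\qquad g_iu_i\le2t/\nu .$$

Consider $Y=u\cdot p/G$, stopped at $\sigma$ or when $|Y-\pi_l|$ first exceeds $\varepsilon\pi_l/4$. By (4) and (20), its accumulated drift is at most $4t/(\nu\eta_1)\le\varepsilon\pi_l/8$ in absolute value.

Before stopping, $\mathrm{Var}_p(u)\le u\cdot p/\nu\le2\pi_lG/\nu$. Apply (5) to $\pm qu/G^+$, with $\rho=1$. By (20), the resulting bounds add up to at most

$$\frac{4q^2\pi_l}{\nu\eta_1h}=\frac{q\varepsilon\pi_l}{16h}.$$

By Ville's inequality, the martingale part of $Y$ ever reaches $\varepsilon\pi_l/8$ in a given direction with probability at most $e^{-q\varepsilon\pi_l/(16h)}=e^{-3\eta\pi_l/h}\le e^{-3\gamma/h}$.

Exclude these four events (two vectors, two directions). Both processes $Y$ then stay within $\varepsilon\pi_l/4$ of $\pi_l$ up to and including $\sigma$. In particular $G\le2/\pi_l$. This forces $\sigma<\infty$, because $G$ grows geometrically before $\sigma$.

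At $p=p(\sigma)$, let $F(t')$ be the ratio of the left side of (12) to its right side, evaluated at $t'$. We have shown that $F(t)$ lies between $(1+\varepsilon)^{-1}$ and $1+\varepsilon$. Since $F(t')/t'$ is increasing, the solution of $F(t')=1$ lies between $t$ and $t/F(t)$. □

### D. Exact Constant

*Theorem 3:* Let $\varepsilon\in(0,1)$.

a) There are $\eta,C>0$, depending only on $\varepsilon$, such that every problem with $\gamma\le\eta\pi_l$ satisfies

$$\mathcal E\le Ce^{-(2-\varepsilon)\gamma/h}.$$

b) There are $\eta,C>0$, depending only on $\varepsilon$ and $\kappa$, such that every $\kappa$-regular problem with binary payoffs and $\gamma\le\eta\pi_l$ satisfies

$$\mathcal E\ge C^{-1}e^{-(2+\varepsilon)\gamma/h}.$$

*Proof:* It suffices to treat small $\varepsilon$ and to obtain the exponents with $\varepsilon$ multiplied by a constant. In b) this constant may depend on $\kappa$.

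*1) Upper bound:* Let $\varepsilon\le1/2$, $\nu=\varepsilon^2$, $A=2$ and $c=2-\varepsilon$. Take $\eta_1,N_1$ from Lemma 3 and $\eta$ from Lemma 4.

We have $V\le bD$ and $-c+c^2/2\le-\varepsilon/2$. By Lemma 3, $e^{-c\zeta/h}$ is therefore a supermartingale from $\sigma$ until $\zeta<N_1h$ or $\bar g>\eta_1$. The state $p_l=1$ is absorbing and needs no estimate.

If $p_l\to0$, then $\zeta\to0$ by Proposition 3c), so one of these two exits occurs. On the event of Lemma 4a), $\zeta(p(\sigma))\ge\gamma(1-\varepsilon)/(1+\varepsilon)$. Ville's inequality and Lemma 4 give

$$\mathcal E\le4e^{-3\gamma/h}+e^{-4\gamma/h}+e^{2N_1}\exp\Big(-\frac{(2-\varepsilon)(1-\varepsilon)}{1+\varepsilon}\,\frac\gamma h\Big).$$

This proves a).

*2) Lower bound:* Let $\varepsilon\le\kappa/8$ and $c=2+\varepsilon$. Consider the region

$$\varepsilon\gamma<\zeta(p)<(1+2\varepsilon)\gamma. \tag{21}$$

There (11) gives $t/(g-t)\le2/\kappa$ for $t=\zeta(p)$. So $x\le2\nu/\kappa$ and $x^2/\nu\le4\nu/\kappa^2$. Note that $-c+c^2/2\ge\varepsilon$ and $b\le1$. By Proposition 3b), $\nu$ can be fixed in terms of $\varepsilon$ and $\kappa$ so that, throughout (21),

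$$x\le\frac12,\qquad-c+\frac{c^2V}{2bD}\ge\frac\varepsilon2 .$$

In this region (12) gives $p_l/2\le2(1-p_l)/\kappa$. Together with Proposition 3c), this keeps $p_l$ away from both 0 and 1.

Take $A=3/\varepsilon$, and then $\eta_1,N_1,\eta$ from Lemmas 3 and 4. If $\gamma/h$ is below a constant depending only on $\varepsilon$ and $\kappa$, Theorem 2 already gives the claim. So assume that $\gamma/h$ is large. In particular, $\varepsilon\gamma\ge N_1h$, and the event of Lemma 4a) has probability at least $1/2$.

Condition on a history up to $\sigma$ in that event, so that $\zeta(p(\sigma))\le(1+\varepsilon)\gamma$. Let $\tau\ge\sigma$ be the first instant at which (21) fails or $\bar g>\eta_1$. It is finite w.p. 1, since $p_l$ tends to 0 or 1. By Lemma 3 with $\bar t=3\gamma$, the process

$$\exp\big(-c\min(\zeta,3\gamma)/h\big)$$

is a submartingale between $\sigma$ and $\tau$, and it is bounded by 1. Optional stopping and Lemma 4b) give

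$$e^{-c(1+\varepsilon)\gamma/h}\le\Pr\{\zeta(p(\tau))\le\varepsilon\gamma\}+e^{-c(1+2\varepsilon)\gamma/h}+e^{-4\gamma/h}.$$

Here $c(1+2\varepsilon)<4$. For large $\gamma/h$, the probability on the right is therefore at least $\frac12e^{-c(1+\varepsilon)\gamma/h}$.

Finally, suppose $\zeta(p)\le t$, where $t=\varepsilon\gamma$. The left side of (12) at $t$ is then at least $p_l$. Since $t\le g/2$ and $x(t)\le1/2$, it follows that $\sum_{i\ne l}p_it/g_i\ge p_l/4$. Lemma 2 applies with $\min(\kappa,1/4)$ in place of $\kappa$. By the strong Markov property,

$$\mathcal E\ge\tfrac14\exp\Big(-c(1+\varepsilon)\frac\gamma h-C'\Big(1+\frac{\varepsilon\gamma}h\Big)\Big),$$

where $C'$ depends only on $\kappa$. This proves b). □

*Remark 3:* For two actions, $2\gamma/h=2\pi_lg/h$, which has the form familiar from [2] and [7]. Theorem 3 identifies the quantity that replaces $\pi_lg$ when the inferior actions are unequal.

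## V. Module Size and Examples

Substituting $h=\lambda/n$ in Theorems 1–3 gives the following conditions. Each can also be read as a condition on $\lambda$ for a given $n$.

*Corollary 1:* For $\delta\in(0,1)$, the accuracy $\mathcal E\le\delta$ is attained whenever

$$n\ge\frac{5\lambda}\gamma\ln\frac2\delta .$$

For a $\kappa$-regular problem and $\delta\le e^{-2C_\kappa}$, it is attained only if

$$n\ge\frac\lambda{2C_\kappa\gamma}\ln\frac1\delta .$$

*Corollary 2:* Given $\varepsilon\in(0,1)$ and $\kappa$, there are $\eta,\delta_0>0$ with the following property. Consider a $\kappa$-regular problem with binary payoffs and $\gamma\le\eta\pi_l$. For $\delta\le\delta_0$ put

$$n^*=\frac\lambda{2\gamma}\ln\frac1\delta .$$

Then $\mathcal E\le\delta$ if $n\ge(1+\varepsilon)n^*$, and $\mathcal E>\delta$ if $n\le(1-\varepsilon)n^*$.

These may be compared with the sufficient size $n_0=\lambda\ln(1/\delta)/(\pi_lx_0)$ of [1, Corollary 2]. Both examples below have binary payoffs and a uniform start, and both are $\frac12$-regular.

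*1) One Close Competitor:* Let $g_m=1/r$, and let the other inferior actions have $g_i=1/2$. Then $n_0\ge\frac12\lambda r^2\ln(1/\delta)$. Here $H=4r-4$, so by (6) a module of size $10\lambda r\ln(2/\delta)$ or more suffices. By Corollary 1 this order cannot be reduced for small $\delta$.

*2) Equally Spaced Means:* Let the relative gaps be $i/(2r)$, $i=1,\dots,r-1$. Then $n_0\ge\lambda r^2\ln(1/\delta)$. By Proposition 1, $1/\gamma\sim2r\ln r$, so $\gamma/\pi_l\to0$ although the gaps fill an interval of fixed length. By Corollary 2, as $r\to\infty$ and $\delta\to0$, the threshold for the module size is

$$(1+o(1))\,\lambda\,r\ln r\,\ln(1/\delta).$$

## VI. Conclusion

The accuracy of the parallel $L_{R-I}$ algorithm was related to the root $\gamma$ of equation (3). A module size of order $\lambda\gamma^{-1}\ln(2/\delta)$ was shown to suffice whenever the best action is unique, and to be necessary for regular problems and small $\delta$. For regular problems with binary payoffs, the threshold was found to be $\lambda\ln(1/\delta)/(2\gamma)$ to first order as $\gamma/\pi_l$ and $\delta$ tend to zero. The constants of Theorem 1 are explicit, while those of Theorems 2 and 3 have not been evaluated. The exact leading constant when $\gamma/\pi_l$ is not small is not determined here.
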